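# The optimal exponent in the strong approximation of empirical processes of weakly dependent linear processes

Claude

*Autonomous unpublished manuscript*

We study linear processes whose coefficients decay like $k^{-\tau}$ and whose innovations have $\alpha\ge2$ moments and a bounded density that is Hölder continuous in $L^1$. If $\tau\ge3/2$, or if $\alpha=2$ and $\tau>1$, we approximate the sequential empirical process by a Kiefer process with almost sure error $n^{1/(\alpha\tau)+o(1)}$. When $\alpha$ and $\tau$ are the exact moment and decay exponents, no Gaussian process achieves a smaller power of $n$.

*Keywords:* Bahadur–Kiefer representation; empirical processes; Kiefer process; linear processes; lower bounds; strong approximation

## 1. Introduction

Let $\{\epsilon_i,i\in\mathbb Z\}$ be independent copies of a centered random variable $\epsilon$ with distribution function $F_\epsilon$ and density $f_\epsilon$, and let

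$$X_i=\sum_{k=0}^\infty c_k\epsilon_{i-k},\qquad c_0=1,\qquad \sum_{k=0}^\infty|c_k|<\infty .$$

Write $F$, $f$ and $Q$ for the distribution function, density and quantile function of $X_1$, and $Q_n$ for the sample quantile function. Put

$$R(x,n)=\sum_{i=1}^n(1_{\{X_i\le x\}}-F(x)),\qquad q_n(y)=n^{1/2}(Q(y)-Q_n(y)).$$

With $X_{i,i-1}=X_i-\epsilon_i$, the *differentiable part* of $R$ is

$$nN_n(x)=\sum_{i=1}^n(F_\epsilon(x-X_{i,i-1})-F(x)).$$

By a *Kiefer process* $K(x,n)$ we mean the partial sums of i.i.d. bounded continuous centered Gaussian processes on $\mathbb R$. The one associated with $R$ has covariance $(n\wedge n')\Gamma(x,y)$, where

$$\Gamma(x,y)=\sum_{k\in\mathbb Z}\mathrm{Cov}(1_{\{X_0\le x\}},1_{\{X_k\le y\}}).$$

For independent observations, Komlós, Major and Tusnády [13] coupled $R$ and $K$ with error $O_{a.s}(\log^2n)$. Csörgő and Révész [7] approximated $f(Q(y))q_n(y)$ by $n^{-1/2}K(Q(y),n)$ at the Bahadur–Kiefer rate

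$$b_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.$$

Kulik [14] proved the Bahadur–Kiefer representation with rate $b_n$ for linear processes with $\alpha\ge2$ moments and coefficients of order $k^{-\tau}$, $\tau>5/2$. His main tool, Proposition 3.1 of [14], approximates $nN_n$ by a Kiefer process with error $o(n^{1/2}(\log n)^{-\lambda})$. His Remark 5.2 indicates the same bound for $R$ when $\tau>9/2+4/\alpha$. We determine how far the power of $n$ in these two statements can be lowered.

Errors of the form $n^{1/2}(\log n)^{-\lambda}$ were obtained for other dependent sequences in [1, 2, 4]. Dedecker, Merlevède and Rio [8] reached $n^{1/2-\varepsilon}$, with $\varepsilon<1/22$, under a condition that does not require mixing. For absolutely regular sequences they reached $n^{1/p}$, $2<p\le3$, up to logarithms [9]. Smaller exponents are known for partial sums in a fixed dimension; see Berkes, Liu and Wu [3] and the sharp conditions of Li and Wu [16]. Those theorems do not give uniformity in $x$.

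We show that the optimal exponent, for both $R$ and $nN_n$, is $1/(\alpha\tau)$. This holds when $\tau\ge3/2$, and for all $\tau>1$ when $\alpha=2$, so it covers every case considered in [14]. In particular, if all moments are finite and the density is regular, the decay $k^{-3/2}$ already gives the error $n^{o(1)}$. No slower power decay guarantees this.

The lower bound comes from the run of extreme observations that follows one large innovation. It adapts Breiman's argument for independent sums [5], and the same runs produce the stable limits of Surgailis [17]. The upper bound uses the coupling method of Eldan, Mikulincer and Zhai [11]: represent a random vector as a stochastic integral and replace the instantaneous covariance by its mean. Our task is to control this covariance in a dimension larger than $n$, with polynomial memory and with no lower bound on its eigenvalues.

Below, $C$ and $c$ are positive constants that may change from line to line. The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $|\cdot|_{op}$ and $|\cdot|_{HS}$. We write $\|\cdot\|_r$ for the $L^r$ norm; for a random matrix it is the $L^r$ norm of $|\cdot|_{op}$. Finally, $\mathcal F_i=\sigma(\epsilon_j,j\le i)$ and $\mathcal P_i=\mathrm E(\cdot|\mathcal F_i)-\mathrm E(\cdot|\mathcal F_{i-1})$.

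## 2. Results

We use the following conditions, in which $\alpha\ge2$, $\tau>1$ and $\gamma\in(0,1]$:

$$\mathrm E|\epsilon|^\alpha<\infty,\tag{1}$$

$$\sigma_m^2:=\sum_{k\ge m}c_k^2=O(m^{1-2\tau}),\tag{2}$$

$$\sup_xf_\epsilon(x)<\infty,\qquad\int|f_\epsilon(x+h)-f_\epsilon(x)|\,\mathrm dx\le C|h|^\gamma.\tag{3}$$

Every Lipschitz density with finite variance satisfies (3) with $\gamma=2/3$: split the integral at $|x|=|h|^{-1/3}$.

**Theorem 2.1.** *Assume* (1)–(3), *and that either $\tau\ge3/2$ or $\alpha=2$. On an extension of the probability space there is a Kiefer process $K$ with covariance $(n\wedge n')\Gamma(x,y)$ such that, for every $\delta>0$,*

$$\sup_{x\in\mathbb R}|R(x,n)-K(x,n)|=O_{a.s}(n^{1/(\alpha\tau)+\delta}).$$

*If $\tau\ge3/2$ and all moments of $\epsilon$ are finite, the error is $O_{a.s}(n^\delta)$ for every $\delta>0$. The same statements hold for $nN_n(x)$, with another Kiefer process.*

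The exponent is sharp for each process whose moment and decay exponents are exact, even if the approximating process may have any mean and covariance.

**Theorem 2.2.** *Assume* (1)–(3), *and that*

$$\mathrm E|\epsilon|^a=\infty\ \text{ for all }a>\alpha,\qquad |c_k|=k^{-\tau+o(1)}.\tag{4}$$

*Let $F(x)<F(y)$ and $\kappa<1/(\alpha\tau)$. For every jointly Gaussian sequence $(G_n)$ on any extension of the probability space,*

$$\limsup_{n\to\infty}n^{-\kappa}|R(y,n)-R(x,n)-G_n|=\infty\qquad\text{almost surely.}$$

*The same holds with $nN_n(\cdot)$ in place of $R(\cdot,n)$.*

Next, $3/2$ is the smallest decay exponent for which Theorem 2.1 can hold for all $\alpha$.

**Theorem 2.3.** *Let $\epsilon$ be standard normal and $c_k=(k+1)^{-\tau}$, $1<\tau<3/2$. For every coupling of $R$ with its associated Kiefer process and every $\kappa<(3-2\tau)/(4\tau-2)$,*

$$\limsup_{n\to\infty}n^{-\kappa}\sup_x|R(x,n)-K(x,n)|=\infty\qquad\text{almost surely.}$$

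For sample quantiles, the critical value of $\alpha\tau$ is $4$.

**Corollary 2.4.** *Assume* (1), (2), *and that $f_\epsilon,f_\epsilon',f_\epsilon''$ are bounded. Let $0<a<b<1$ and $f>0$ on $[Q(a),Q(b)]$.*

(i) *If $\alpha\tau>4$ and $\tau\ge3/2$, then the process $K$ of Theorem 2.1 satisfies*

$$\sup_{y\in[a,b]}|f(Q(y))q_n(y)-n^{-1/2}K(Q(y),n)|=O_{a.s}(b_n).$$

(ii) *If $\alpha\tau<4$ and* (4) *holds, then this bound fails almost surely for every Gaussian process $K$.*

## 3. Proof of Theorem 2.1

We first encode the empirical process in one Euclidean vector $W$ (Section 3.1). We then observe all innovations simultaneously through vanishing Gaussian noise, which represents $W$ as a stochastic integral (Section 3.2). The integrand is nearly local in the index of the innovation (Section 3.3). This allows us to replace its covariance by a deterministic one (Section 3.4).

Fix $\delta\in(0,1)$, let $n$ be a large power of $2$, and put $p=\alpha\tau>2$ and $\beta=1/\tau$. The notation $A\lesssim B$ means $A\le C(\log n)^CB$, where $C$ may depend on $\delta$ and on the process.

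Hölder's inequality on dyadic blocks and (2) give

$$\sum_{k\ge m}|c_k|\le Cm^{1-\tau},\qquad\sum_{k\ge m}|c_k|^{2\beta}\le\frac Cm,\qquad\sum_{k\le n}|c_k|^\beta\lesssim1.\tag{5}$$

In both cases of the theorem, $3/2-\tau\le1/p$. For $\alpha=2$ this is the inequality $(2\tau-1)(\tau-1)\ge0$. Hence

$$m^{1/2}\sigma_m\le Cm^{1/p-1/2},\qquad\sum_{i\le n}\sigma_i\lesssim n^{1/p}.\tag{6}$$

### 3.1. Reduction to a finite-dimensional vector

Since $F_\epsilon$ is Lipschitz, conditioning first on $\mathcal F_{k-1}$ gives

$$\sup_x\|\mathcal P_01_{\{X_k\le x\}}\|_2\le C|c_k|.\tag{7}$$

Thus $D_j(x)=\sum_{i\ge j}\mathcal P_j1_{\{X_i\le x\}}$ are stationary martingale differences, the series for $\Gamma$ converges uniformly, and $\mathrm ED_0(x)D_0(y)=\Gamma(x,y)$. Orthogonality of the projections shows that, for $k\le n$,

$$\Big\|R(x,k)-\sum_{j=1}^kD_j(x)\Big\|_2^2\le C\sum_{l=1}^kl^{2-2\tau}+C\Big(\sum_{i=1}^k\sigma_i\Big)^2\lesssim n^{2/p}.\tag{8}$$

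The two terms come from $\mathcal P_1,\dots,\mathcal P_k$ and from $\mathrm E(\cdot|\mathcal F_0)$, respectively.

If $v=|F(y)-F(x)|$, then

$$\|D_0(y)-D_0(x)\|_2\le\sum_k\min(v^{1/2},C|c_k|)\le Cv^{(1-\beta)/2}.$$

So $K(x,1)$ has a version that vanishes at $\pm\infty$ and is Hölder continuous in $F(x)$, with an integrable Hölder constant. Let $M\ge n^2$ be a sufficiently large fixed power of $n$, and let $\mathcal X=\{Q(l/M):1\le l<M\}$. By monotonicity of distribution functions, every coupling satisfies

$$\mathrm E\max_{k\le n}\sup_{x\in\mathbb R}|R(x,k)-K(x,k)|\le C+\mathrm E\max_{k\le n,\,x\in\mathcal X}|R(x,k)-K(x,k)|.\tag{9}$$

From now on, $\max_{x,k}$ refers to this finite grid. Chebyshev's inequality gives $x^2\le CM$ on $\mathcal X$.

If infinitely many $c_k$ are non-zero, choose $i_0$ so that at least $1+3/(\gamma\delta)$ of $c_0,\dots,c_{i_0}$ are non-zero. Otherwise choose $i_0$ so that $c_k=0$ for $k>i_0$.

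For the time variable we use vectors indexed by the dyadic subintervals of $\{1,\dots,n\}$. For $i_0<i\le n$, let $e_i$ indicate the intervals containing $i$, and put $e_i=0$ for other $i$. Let $a_k$ indicate the intervals in the binary decomposition of $\{1,\dots,k\}$. Then $|e_i|,|a_k|\lesssim1$ and $\langle a_k,e_i\rangle=1_{\{i_0<i\le k\}}$.

For the space variable put $\xi_\nu=\pi\nu/M^2$ and

$$\Phi(y)=(\nu^{-1/2}e^{\mathrm i\xi_\nu y})_{1\le\nu\le M^4},\qquad S(z)=\frac12+\frac2\pi\sum_{\nu\le M^4,\ \nu\text{ odd}}\frac{\sin\xi_\nu z}{\nu}.$$

A complex coordinate is counted as two real ones. We have $|\Phi(y)|\lesssim1$, and $S(x-y)-\frac12=\langle v_x,\Phi(y)\rangle$ for a vector $v_x$ with $|v_x|\lesssim1$. Define

$$\bar X_i=\sum_{j=1}^ic_{i-j}\epsilon_j,\qquad W=\sum_ie_i\otimes\Phi(\bar X_i),\qquad u_{x,k}=a_k\otimes v_x .$$

Note that $W$ depends only on $\epsilon_1,\dots,\epsilon_n$.

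**Lemma 3.1.** *Let $A_{i,l}\in\mathcal F_i$ for $s<i\le n$ and $l\le n^C$. Suppose that $P(A_{i,l}|\mathcal F_{i-1})\le\pi_i$, and that $\pi_i$ and $w_i\ge0$ are $\mathcal F_s$-measurable. For fixed $r\ge1$,*

$$\mathrm E\Big[\Big(\max_l\sum_iw_i1_{A_{i,l}}\Big)^r\Big|\mathcal F_s\Big]^{1/r}\lesssim\sum_iw_i\pi_i+\max_iw_i.$$

**Proof.** Normalize so that $\max w_i=1$. Successive conditioning gives

$$\mathrm E\Big[\exp\Big(\sum_iw_i1_{A_{i,l}}\Big)\Big|\mathcal F_s\Big]\le\exp\Big(2\sum_iw_i\pi_i\Big).$$

Apply Markov's inequality and sum over $l$. $\square$

**Lemma 3.2.** *We have $\big\|\max_{x,k}|R(x,k)-\langle u_{x,k},W-\mathrm EW\rangle|\big\|_2\lesssim n^{1/p}$.*

**Proof.** The indicators of $\{X_i\le x\}$ and $\{\bar X_i\le x\}$ differ only if $|\bar X_i-x|\le|X_i-\bar X_i|$. Given $\mathcal F_{i-1}$, this event has probability at most $C|X_i-\bar X_i|$. That bound is $\mathcal F_0$-measurable and has $L^2$ norm at most $C\sigma_i$. By Lemma 3.1 and (6), replacing $X_i$ by $\bar X_i$ costs $\lesssim n^{1/p}$.

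The function $S$ is a Fourier partial sum of a square wave. It is uniformly bounded, and summation by parts gives

$$|S(z)-1_{\{z\ge0\}}|\le\frac C{M^2|z|},\qquad0<|z|\le M^2/2.$$

The densities and variances of the $\bar X_i$ are bounded, so $\mathrm E|S(x-\bar X_i)-1_{\{\bar X_i\le x\}}|^2\le CM^{-2}$ for $x\in\mathcal X$. Replacing the indicators by $S$ therefore costs at most $C(Mn^2M^{-2})^{1/2}\le C$. Omitting $i\le i_0$ costs another constant, and centering at most doubles the total. $\square$

### 3.2. Martingale embedding

Let $Z_1,\dots,Z_n$ be independent Brownian motions, independent of the innovations. Put $\eta_j(t)=t\epsilon_j+Z_j(t)$, and let $(\mathcal G_t)$ be the filtration generated by $\eta$. Given $\mathcal G_t$, the variables $\epsilon_1,\dots,\epsilon_n$ are independent, and the law of $\epsilon_j$ depends only on $\eta_j(t)$. This is Eldan's stochastic localization [10].

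The filtering equation [12], applied to the bounded vector $W$, states that

$$\mathrm E(W|\mathcal G_t)=\mathrm EW+\int_0^tH_s\,\mathrm d\tilde Z(s).$$

Here the $j$th column of $H_t$ is $\mathrm{Cov}(W,\epsilon_j|\mathcal G_t)$, and the processes $\tilde Z_j(t)=\eta_j(t)-\int_0^t\mathrm E(\epsilon_j|\mathcal G_s)\,\mathrm ds$ form an $n$-dimensional $(\mathcal G_t)$-Brownian motion.

Set

$$\Xi=\Xi(t)=n^\delta\max(1,t^{1/2}).$$

Let $\Pi_t$ be the projection onto the coordinates with $\xi_\nu\le\Xi$. If only finitely many $c_k$ are non-zero, let $\Pi_t$ be the identity instead. With $t_0=n^{-4}$ and $t_1$ a sufficiently large fixed power of $n$, define

$$\Theta_t=t^{1/2}\Pi_tH_t,\qquad W'=\int_{t_0}^{t_1}t^{-1/2}\Theta_t\,\mathrm d\tilde Z(t).$$

**Lemma 3.3.** *We have $\mathrm E|W-\mathrm EW-W'|^2\lesssim1$.*

**Proof.** Note that $\mathrm E\,\mathrm{Var}(\epsilon_j|\mathcal G_t)\le C\min(1,1/t)$ and $|W|\lesssim n$. Hence $\mathrm E|H_t|_{HS}^2\lesssim n^3$, which handles $[0,t_0]$.

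As a function of the innovations, $W$ has Lipschitz constant at most $n^C$. Estimating $\epsilon_j$ by $\eta_j(t_1)/t_1$ gives $\mathrm E|W-\mathrm E(W|\mathcal G_{t_1})|^2\le n^C/t_1\le1$.

It remains to treat $(I-\Pi_t)H_t$ when infinitely many coefficients are non-zero. Let $\phi_s(u)=\mathrm E(e^{\mathrm iu\epsilon_s}|\mathcal G_t)$, and let $g_t$ be the $N(0,1/t)$ density. Averaging the inner integral below with its shift $x\mapsto x+\pi/u$, we get from (3)

$$\mathrm E|\phi_s(u)|^2\le\mathrm E|\phi_s(u)|=\int\Big|\int e^{\mathrm iux}f_\epsilon(x)g_t(y-x)\,\mathrm dx\Big|\mathrm dy\le C\big(|u|^{-\gamma}+t^{1/2}|u|^{-1}\big).$$

This is at most $Cn^{-\gamma\delta}$ if $u=c_k\xi$ with $\xi>\Xi$, $k\le i_0$ and $c_k\ne0$. Conditional independence gives

$$|\mathrm{Cov}(e^{\mathrm i\xi\bar X_i},\epsilon_j|\mathcal G_t)|^2\le\mathrm{Var}(\epsilon_j|\mathcal G_t)\prod_{1\le s\le i,\ s\ne j}|\phi_s(c_{i-s}\xi)|^2.$$

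The factors on the right are independent. For $i>i_0$ and $\xi>\Xi$, the choice of $i_0$ bounds the expectation by $Cn^{-3}\min(1,1/t)$. Thus $\mathrm E|(I-\Pi_t)H_t|_{HS}^2\lesssim\min(1,1/t)$, and Itô's isometry completes the proof. $\square$

### 3.3. Locality of the integrand

Fix $t\in[t_0,t_1]$, and write $\Theta=\Theta_t$ and $\eta_j=\eta_j(t)$. For a dyadic interval $B\subset\{1,\dots,n\}$, let $\Theta_B$ consist of the columns indexed by $B$. Put

$$B^*=\{1\le s\le n:\mathrm{dist}(s,B)\le|B|\},\qquad\mathrm E_B=\mathrm E(\cdot|\eta_s,s\in B^*).$$

**Proposition 3.4.** *There are a power of two $m_0=m_0(t)\le n$ and a number $L\lesssim n^{2\delta}$, the latter independent of $t$, such that for dyadic intervals $B$,*

$$\|\Theta_B\|_p\le L\qquad\text{if }|B|=m_0,\tag{10}$$

$$\|\Theta_B-\mathrm E_B\Theta_B\|_p\le Lm^{1/p}(m_0/m)^{1/2}\qquad\text{if }|B|=m\ge m_0.\tag{11}$$

The proof uses a form of the classical large sieve inequality. Divide the circle $\mathbb R/2M^2\mathbb Z$ into equal arcs $I$ of length between $1/(2\Xi)$ and $1/\Xi$. There are at most $n^C$ arcs.

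**Lemma 3.5.** *Let $y_j\in\mathbb R$, and let $z_j$ be vectors with $|z_j|\le1$. Let $g_j$ be complex $C^1$ functions with $g_j(0)=0$ and $\Xi|g_j'|\le w_j$ on $[0,\Xi]$. The matrix with columns*

$$z_j\otimes\big(\nu^{-1/2}e^{\mathrm i\xi_\nu y_j}g_j(\xi_\nu)\big)_{0<\xi_\nu\le\Xi}$$

*has squared operator norm at most $C\max_I\sum_{j:y_j\in I}w_j^2$.*

**Proof.** For any vectors $x_j$,

$$\sum_{0<\xi_\nu\le\Xi}\Big|\sum_jx_je^{\mathrm i\xi_\nu y_j}\Big|^2\le CM^2\Xi\sum_I\Big(\sum_{y_j\in I}|x_j|\Big)^2.\tag{12}$$

To see this, majorize the indicator of the summation range by twice the Fejér weights of order $2\lceil M^2\Xi/\pi\rceil$, and expand the square. At circular distance $d$ the resulting kernel is at most $CM^2\Xi(1+\Xi d)^{-2}$. Summation over pairs of arcs gives (12).

Now write $g_j(\xi_\nu)=\int_0^\Xi1_{\{\zeta\le\xi_\nu\}}g_j'(\zeta)\,\mathrm d\zeta$, and note that $\nu^{-1}\le\pi/(M^2\zeta)$ when $\zeta\le\xi_\nu$. By Minkowski's inequality and (12), the linear combination of the columns with coefficients $\lambda_j$ has norm at most

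$$C\int_0^\Xi\frac{\mathrm d\zeta}{(\Xi\zeta)^{1/2}}\ \Big(\sum_I\Big(\sum_{y_j\in I}|\lambda_j|w_j\Big)^2\Big)^{1/2}.$$

Apply the Cauchy–Schwarz inequality on each arc. $\square$

**Proof of Proposition 3.4.** Suppose first that $c_k=0$ for $k>i_0$. The $j$th column of $\Theta$ then depends only on the $\eta_s$ with $|s-j|\le i_0$. Its norm is $\lesssim(t\,\mathrm{Var}(\epsilon_j|\mathcal G_t))^{1/2}\le\mathrm E(Z_j(t)^2/t\,|\mathcal G_t)^{1/2}$. Any fixed power of two $m_0\ge i_0$ will do.

In the remaining case, let $m_0$ be the largest power of two not exceeding $\min(\Xi,n)$. If $m_0=n$, the left side of (11) vanishes. So in proving (11) we may assume that $\Xi/2<m_0\le\Xi$, and the required bound is

$$\lesssim n^{2\delta}\,\Xi^{1/2}m^{1/p-1/2},\qquad\text{where }1\le\Xi\le2m.\tag{13}$$

*Step 1: removing the conditional expectation.* Given $\eta_j$, let $\epsilon_j'$ be an independent copy of $\epsilon_j$, chosen so that the triples $\omega_j=(\epsilon_j,\epsilon_j',\eta_j)$ are i.i.d. Put $\Delta_j=\epsilon_j-\epsilon_j'$. If $W^{(j)}$ denotes $W$ with $\epsilon_j$ replaced by $\epsilon_j'$, then $\mathrm{Cov}(W,\epsilon_j|\mathcal G_t)=\frac12\mathrm E[(W-W^{(j)})\Delta_j|\eta]$. Hence $\Theta=\mathrm E(U|\eta)$, where $U$ has columns

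$$U_j=\frac{t^{1/2}\Delta_j}2\sum_{k=0}^{n-j}e_{j+k}\otimes\Big(\nu^{-1/2}e^{\mathrm i\xi_\nu\bar X_{j+k}}\big(1-e^{-\mathrm i\xi_\nu c_k\Delta_j}\big)\Big)_{\xi_\nu\le\Xi}.\tag{14}$$

Let $\psi(x)=\min(1,\Xi|x|)$ and $h_{jk}=t^{1/2}|\Delta_j|\psi(c_k\Delta_j)$. Then $h_{jk}\le|c_k|^\beta h_j$ and $h_{jk}\le|c_k|h_j'$, where

$$h_j=t^{1/2}|\Delta_j|\,|\Xi\Delta_j|^\beta,\qquad h_j'=t^{1/2}\Xi\Delta_j^2.$$

We claim that

$$\|h_j\|_p+\|h_j'\|_2\lesssim n^\delta,\qquad\text{and}\qquad\|\max_jh_j'\|_{2p}\lesssim n^\delta\ \text{ if }t>1.\tag{15}$$

Indeed, $t^{1/2}\Delta_j$ is a difference of two standard normal variables. This proves (15) for $t>1$. For $t\le1$, on the event $\{t^{1/2}|\Delta_j|\le\log n\}$ use $\beta p=\alpha$ and $\mathrm E|\Delta_j|^\alpha\le C$. On its complement use $|\Delta_j|\le n^2t^{1/2}|\Delta_j|$ and the normal tail bound.

For $|B|=m$, put $s_-=\min B-m-1$ and $s_+=\max B+m$. For $i\ge\min B$, let

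$$T_i=\sum_{1\le s\le s_-}c_{i-s}\epsilon_s,\qquad\tilde X_i=\bar X_i-T_i.$$

Define $\tilde U_B$ by (14) with $\tilde X$ in place of $\bar X$. It does not depend on the $\omega_s$ with $s\le s_-$. Independence and Jensen's inequality give $\|\Theta_B\|_p\le\|U_B\|_p$ and

$$\|\Theta_B-\mathrm E_B\Theta_B\|_p\le2\|U_B-\tilde U_B\|_p+\|U_B-\mathrm E(U_B|\omega_s,s\le s_+)\|_p.\tag{16}$$

*Step 2: the size of the remote past.* For $k\ge0$, let $i$ range over $(B+k)\cap[1,n]$, and put

$$V_k=\Big(\sum_i\psi(T_i)^2\Big)^{1/2},\qquad V_k^*=\max_i\psi(T_i).$$

We show that

$$\|V_k\|_p\le C\Xi m^{1/p-1/2},\qquad\|V_k^*\|_p\le C\Xi^{1/2}m^{1/p-1/2}.\tag{17}$$

Replacing $\epsilon_s$, $s\le s_-$, by an independent copy $\epsilon_s''$ changes $V_k$ by at most

$$d_s=\Big(\sum_i\psi\big(c_{i-s}(\epsilon_s-\epsilon_s'')\big)^2\Big)^{1/2}.$$

The Burkholder–Rosenthal inequality [6], applied to the Doob martingale of $V_k$, gives

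$$\|V_k\|_p\le\mathrm EV_k+C\Big(\sum_s\|d_s\|_2^2\Big)^{1/2}+C\Big(\sum_s\|d_s\|_p^p\Big)^{1/p}.$$

All lags $i-s$ exceed $m$, so the first two terms are at most $C\Xi m^{1/2}\sigma_m$. Next, $\|d_s\|_p\le C\Xi^\beta\gamma_s$, where $\gamma_s^2=\sum_i|c_{i-s}|^{2\beta}$. By (5), $\max_s\gamma_s^2\le C/m$ and $\sum_s\gamma_s^2\le C$. Thus $(\sum_s\gamma_s^p)^{1/p}\le Cm^{1/p-1/2}$. With (6), this proves the first bound in (17).

If $\tau\ge3/2$, the inequality $\|T_i\|_\alpha\le C\sigma_m$ yields

$$\|V_k^*\|_p\le Cm^{1/p}(\Xi\sigma_m)^\beta\le C\Xi^{1/2}m^{1/p-1/2}\cdot\Xi^{\beta-1/2}m^{(\beta-1)/2}.$$

The last factor is bounded, since $1\le\Xi\le2m$ and $\beta\le2/3$. If $\tau<3/2$, then $p=2\tau$, and $(V_k^*)^p\le(\sum_i\Xi^2T_i^2)^{\tau/2}$. Jensen's inequality gives

$$\|V_k^*\|_p\le C\Xi^{1/2}m^{(1-\tau)/2}\le C\Xi^{1/2}m^{1/p-1/2}.$$

This proves (17).

*Step 3: the bound* (10) *and the first term of* (16). Let $t\le1$, so that $m_0\le\Xi=n^\delta$. From (14),

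$$|U_B|_{HS}\lesssim\Big(\sum_{j\in B}h_j^2\Big)^{1/2},\qquad|U_B-\tilde U_B|_{HS}\lesssim\sum_{k\le n}|c_k|^\beta\Big(\sum_{j\in B,\,j+k\le n}h_j^2\psi(T_{j+k})^2\Big)^{1/2}.$$

The first inequality and (15) give (10). The $h_j$, $j\in B$, are independent of the $T_i$. So the second inequality gives $\|U_B-\tilde U_B\|_p\lesssim n^\delta\max_k\|V_k\|_p$, which satisfies (13).

Now let $t>1$, and put $h^*=\max_{j\in B}h_j'$. For every arc $I$,

$$P(\bar X_i\in I|\mathcal F_{i-1})\le C/\Xi+P(|\epsilon|>M^2)\le C/m_0,\tag{18}$$

and the same holds for $\tilde X_i$. Applying Lemma 3.5 for each $k$ in (14), we obtain

$$|U_B|_{op}\lesssim h^*\sum_k|c_k|\Big(\max_I\#\{i\in(B+k)\cap[1,n]:\bar X_i\in I\}\Big)^{1/2}.$$

For $|B|=m_0$, Lemma 3.1, (15), (18) and the Cauchy–Schwarz inequality give (10).

In $U_B-\tilde U_B$, consider the summand with $i=j+k$. If $\Xi|T_i|\le1$, use Lemma 3.5 with $y_j=\bar X_i$ and

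$$g_j(\xi)=t^{1/2}\Delta_j(1-e^{-\mathrm i\xi T_i})(1-e^{-\mathrm i\xi c_k\Delta_j}).$$

If $\Xi|T_i|>1$, treat the terms at $\bar X_i$ and at $\tilde X_i$ separately. In each case we may take $w_j=2|c_k|h^*\psi(T_i)$.

Condition on $\mathcal F_{s_-}$, of which $h^*$ is independent. Use the conditional Cauchy–Schwarz inequality, and then Lemma 3.1 with the weights $\psi(T_i)^2$ and the bound (18). This gives

$$\|U_B-\tilde U_B\|_p\lesssim n^\delta\sum_k|c_k|\big(m_0^{-1/2}\|V_k\|_p+\|V_k^*\|_p\big).$$

By (17), this satisfies (13).

*Step 4: the second term of* (16). By (3), $|\mathrm Ee^{\mathrm iu\epsilon}|\le C|u|^{-\gamma}$. The choice of $i_0$ therefore gives $\prod_{k\le i_0}|\mathrm Ee^{\mathrm ic_k\xi\epsilon}|\le C/\xi$ for $\xi>0$. For $i-s>i_0$ it follows that

$$|\mathcal P_se^{\mathrm i\xi\bar X_i}|\le C|c_{i-s}|(1+|\epsilon_s|),$$

uniformly in $\xi$. This projection is also bounded by $2$. Put $\bar c_k=1$ for $k\le i_0$ and $\bar c_k=|c_k|$ otherwise. Then

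$$|\mathcal P_se^{\mathrm i\xi\bar X_i}|\le C\bar c_{i-s}^{\,\beta}(1+|\epsilon_s|)^\beta,\qquad1\le s\le i.$$

Hence, for $s>s_+$, the martingale difference of $U_B$ corresponding to $\omega_s$ has Hilbert–Schmidt norm

$$\lesssim(1+|\epsilon_s|)^\beta\Big(\sum_{j\in B}\Big(\sum_{i=s}^nh_{j,i-j}\,\bar c_{i-s}^{\,\beta}\Big)^2\Big)^{1/2}.$$

Apply Burkholder's inequality for Hilbert space valued martingales, conditionally on $(\omega_s)_{s\le s_+}$. Then apply Young's convolution inequality and (5). The second term of (16) is thus

$$\lesssim\Big\|\sum_{j\in B}Y_j\Big\|_{p/2}^{1/2},\qquad Y_j=\sum_{k>m}h_{jk}^2.$$

The $Y_j$ are independent. By (5) and (15), $\mathrm EY_j\lesssim n^{2\delta}\sigma_m^2$ and $\|Y_j\|_{p/2}\lesssim n^{2\delta}/m$. Rosenthal's inequality for non-negative variables and (6) give the bound $\lesssim n^\delta m^{1/p-1/2}$. This satisfies (13), and (11) follows. $\square$

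### 3.4. Conclusion of the proof of Theorem 2.1

The following lemma is proved in the Appendix. Its constants do not depend on $d$, $m_0$ or $L$.

**Lemma 3.6.** *Let $\Theta$ be a $d\times n$ matrix function of independent variables $\eta_1,\dots,\eta_n$ that satisfies* (10) *and* (11) *with $p>2$. Let $\mathcal U$ be a set of at most $n^C$ vectors in the unit ball of $\mathbb R^d$. Then $\Theta=J\hat\Theta$, where $J$ is deterministic, $\hat\Theta$ is a function of $\eta$ with at most $d(1+\log_2n)$ rows, and $A=\hat\Theta\hat\Theta^\top$ satisfies*

$$\mathrm E\max_{u\in\mathcal U}\big|(A^{1/2}-(\mathrm EA)^{1/2})J^\top u\big|^2\lesssim L^2n^{2/p}.$$

Apply the lemma to each $\Theta_t$ and to the normalized vectors $u_{x,k}$. The construction in the Appendix is Borel in $(t,\eta(t))$.

Add zero rows and columns to make $\hat\Theta_t$ square, of a size independent of $t$. Pad $J_t$ accordingly, and add independent coordinates to $\tilde Z$. Choose a measurable polar decomposition $\hat\Theta_t=A_t^{1/2}O_t$ with $O_t$ orthogonal. By Lévy's theorem, $\hat Z=\int O_t\,\mathrm d\tilde Z(t)$ is a Brownian motion. We have

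$$W'=\int_{t_0}^{t_1}t^{-1/2}J_tA_t^{1/2}\,\mathrm d\hat Z(t),$$

and we define

$$G=\int_{t_0}^{t_1}t^{-1/2}J_t(\mathrm EA_t)^{1/2}\,\mathrm d\hat Z(t).$$

The vector $G$ is Gaussian and has the same covariance as $W'$.

Each $\langle u_{x,k},W'-G\rangle$ is the terminal value of a continuous martingale. By Proposition 3.4 and Lemma 3.6, all their quadratic variations are bounded by one variable $V$ with $\mathrm EV\le v\lesssim n^{2/p+4\delta}$. Here we used $\int_{t_0}^{t_1}\mathrm dt/t\le C\log n$. The exponential martingale inequality on $\{V\le z^{3/2}v\}$ gives, for $z\ge1$,

$$P\Big(\max_{x,k}|\langle u_{x,k},W'-G\rangle|>Cz(v\log n)^{1/2}\Big)\le z^{-3/2}+2e^{-\sqrt z}.$$

Integrating, and using Lemmas 3.2 and 3.3, we get

$$\mathrm E\max_{x,k}|R(x,k)-\langle u_{x,k},G\rangle|\lesssim n^{1/p+2\delta}.\tag{19}$$

We now correct the covariance. By (8) and the same two lemmas, the arrays $\langle u_{x,k},W'\rangle$ and $\sum_{j=1}^kD_j(x)$ differ by $\lesssim n^{1/p}$ in $L^2$ at each grid point. Consider a centered Gaussian pair of arrays with the same joint covariance. Its first member is distributed as $\langle u_{x,k},G\rangle$, and its second as $K$ on the grid. Their expected maximal difference is $\lesssim n^{1/p}$.

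Generate the second array from the first, using independent randomness, and extend it to all $x$. By (9) and (19),

$$\mathrm E\max_{k\le n}\sup_x|R(x,k)-K(x,k)|\lesssim n^{1/p+2\delta}.\tag{20}$$

This $K$ is a function of $\epsilon_1,\dots,\epsilon_n$ and of randomness independent of all innovations.

Among couplings of this form, choose one for which the left side of (20) is within $1$ of its infimum. It satisfies (20) for all $\delta$ and all admissible $\alpha$ simultaneously. Use the coupling for $n=2^l$ on the time block $(2^l,2^{l+1}]$, with independent auxiliary randomness for different $l$, and choose $K(\cdot,1)$ independently.

The Gaussian pieces are independent, because they use disjoint sets of innovations. So they concatenate to a Kiefer process. By (20), Markov's inequality and the Borel–Cantelli lemma, the error on the $l$th block is $O_{a.s}(2^{l(1/p+3\delta)})$. Summing over $l$ proves the assertions about $R$.

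Finally, $X_{i,i-1}$ either vanishes or is, after a time shift and rescaling, a linear process satisfying the same assumptions. If $R^-$ is its empirical process, then

$$nN_n(x)=\int R^-(x-z,n)f_\epsilon(z)\,\mathrm dz.$$

Convolving the Kiefer approximation of $R^-$ with $f_\epsilon$ gives the assertions about $nN_n$. $\square$

## 4. Proofs of Theorems 2.2 and 2.3 and of Corollary 2.4

### 4.1. Proof of Theorem 2.2

Let $g=1_{(x,y]}$, $\mu=\mathrm Eg(X_1)>0$ and $S_n=\sum_{i\le n}(g(X_i)-\mu)$. We may assume $\kappa>0$. Choose $a>\alpha$ and $\kappa'$ with $\kappa<\kappa'<1/(a\tau)$, and put $\ell_j=\lfloor j^{\kappa'}\rfloor$. We first show that, almost surely,

$$S_{j+\ell_j}-S_j\le-\mu\ell_j/2\qquad\text{for infinitely many }j.\tag{21}$$

Since $\mathrm E|\epsilon|^a=\infty$, the time $\theta=\min\{j\ge j_0:|\epsilon_j|>j^{1/a}\}$ is almost surely finite. Given $\theta=j$, each $\epsilon_s$ with $s\ne j$ has either its original law or that law conditioned on $|\epsilon_s|\le s^{1/a}$. Hence

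$$\mathrm E\big(|X_{j+k}-c_k\epsilon_j|\,\big|\,\theta=j\big)\le\mathrm E|\epsilon|\sum_l|c_l|.$$

By (4), there is $k_0$ such that $\min_{k_0\le k\le\ell_j}|c_k|\,j^{1/a}\to\infty$. As $g$ is bounded and vanishes at infinity,

$$\mathrm E\Big(\ell_j^{-1}\sum_{k=1}^{\ell_j}g(X_{j+k})\,\Big|\,\theta=j\Big)\to0\qquad\text{as }j_0\to\infty,$$

uniformly in $j\ge j_0$. So the probability that the inequality in (21) holds for some $j\ge j_0$ tends to $1$. These events decrease in $j_0$, which proves (21).

Suppose that the conclusion of the theorem fails. Then, for some deterministic $C$, the event $\Omega_0=\{|S_n-G_n|\le Cn^\kappa\text{ for all }n\}$ has positive probability. By (7), $\mathrm{Var}(S_\ell)\le C\ell$. Chebyshev's inequality then gives a constant $C'$ such that

$$P\big(|G_{j+\ell_j}-G_j|\le C'(j^\kappa+\ell_j^{1/2})\big)\ge P(\Omega_0)/2\qquad\text{for all }j.$$

These increments are normal, so their means and standard deviations are $O(j^\kappa+\ell_j^{1/2})$. By the Borel–Cantelli lemma,

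$$G_{j+\ell_j}-G_j=O_{a.s}\big((j^\kappa+\ell_j^{1/2})(\log j)^{1/2}\big)=o_{a.s}(\ell_j).$$

On $\Omega_0$ this contradicts (21).

For $nN_n$, repeat the argument with $X_{i,i-1}$ and $g(z)=F_\epsilon(y-z)-F_\epsilon(x-z)$. This function is bounded, Lipschitz and non-negative, and it vanishes at infinity. $\square$

### 4.2. Proof of Theorem 2.3

We compare quadratic variations over blocks. Li and Wu [16] use this device, and find the same exponent, for partial sums of the linear process itself.

Let $g=\arctan$, and put

$$S_n=-\int R(x,n)g'(x)\,\mathrm dx=\sum_{i\le n}(g(X_i)-\mathrm Eg(X_i)),\qquad G_n=-\int K(x,n)g'(x)\,\mathrm dx.$$

Then $G_n$ is a Gaussian random walk with step variance $v=\sum_{k\in\mathbb Z}\mathrm{Cov}(g(X_0),g(X_k))$. The correlations of $(X_i)$ are positive, so the Hermite expansion gives

$$\mathrm{Cov}(g(X_0),g(X_k))\ge(\mathrm Eg'(X_0))^2\,\mathrm{Cov}(X_0,X_k)\ge c(1+|k|)^{-\tau}.$$

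Thus $v-\mathrm{Var}(S_m)/m\ge cm^{1-\tau}$.

Take $n=m\lfloor m^\theta\rfloor$ with $\theta>2\tau-2$. Let $V_S$ be the Euclidean norm of $(S_{lm}-S_{(l-1)m})_{l\le n/m}$, and define $V_G$ likewise. Then

$$\|V_G\|_2-\|V_S\|_2\ge cn^{1/2}m^{1-\tau}.$$

Each of $V_S$ and $V_G$ is a $Cm^{1/2}$-Lipschitz function of its own i.i.d. standard normal sequence. By the Gaussian Poincaré inequality, each equals its $L^2$ norm up to $O_P(m^{1/2})$. Our choice of $\theta$ gives $m^{1/2}=o(n^{1/2}m^{1-\tau})$. Therefore, under any coupling and with probability tending to $1$,

$$cn^{1/2}m^{1-\tau}\le V_G-V_S\le2(n/m)^{1/2}\max_{k\le n}|S_k-G_k|.$$

The maximum is thus at least $cn^{(3/2-\tau)/(1+\theta)}$. Since $|S_k-G_k|\le\pi\sup_x|R(x,k)-K(x,k)|$, the theorem follows by taking $\theta$ close to $2\tau-2$. $\square$

### 4.3. Proof of Corollary 2.4

(i) Theorem 2.1 gives $R=K+o_{a.s}(n^{1/4})$, uniformly in $x$. The law of the iterated logarithm for Gaussian vectors in a separable Banach space [15] gives $\sup_x|K(x,n)|=O_{a.s}((n\log\log n)^{1/2})$. Hence

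$$\sup_{y\in[a,b]}|Q_n(y)-Q(y)|=O_{a.s}(\lambda_n),\qquad\lambda_n=(\log\log n/n)^{1/2}.$$

The sample has no ties almost surely, and $f$ is Lipschitz. Taylor's formula therefore gives, uniformly on $[a,b]$,

$$f(Q(y))q_n(y)=n^{-1/2}R(Q_n(y),n)+O_{a.s}(n^{1/2}\lambda_n^2).$$

Since $f_\epsilon$ is Lipschitz, $\|\mathcal P_01_{\{x<X_k\le x'\}}\|_2\le C|c_k||x'-x|$ for $k\ge1$. So $\mathrm{Var}(K(x',n)-K(x,n))\le Cn|x'-x|$ on bounded intervals. By the Gaussian modulus of continuity bound and the Borel–Cantelli lemma, the increments of $n^{-1/2}K(\cdot,n)$ over distances $O(\lambda_n)$ in a bounded interval are $O_{a.s}((\lambda_n\log n)^{1/2})=O_{a.s}(b_n)$. This proves (i).

(ii) Theorem 2 of Wu [18], with $q=2$, applies whenever $\mathrm E\epsilon^2<\infty$, $\sum|c_k|<\infty$ and the density assumptions of the corollary hold. It gives

$$\sup_{y\in[a,b]}|n^{1/2}f(Q(y))q_n(y)-R(Q(y),n)|=O_{a.s}(n^{1/4}\log^2n).$$

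If the bound in (i) held with positive probability, it would contradict Theorem 2.2 at the points $Q(a)$ and $Q(b)$, with $1/4<\kappa<1/(\alpha\tau)$. $\square$

## 5. Remarks

***Remark 5.1.*** The dependence condition of [14] is $\sigma_m^2=O(m^{-2/\rho}(\log m)^{-3})$ for some $\rho\in(0,\frac12)$. It implies (2) with $\tau=1/\rho+1/2$. The example

$$c_k\sim k^{-\tau}(\log k)^{-3/2},\qquad f_\epsilon(x)=\frac C{(1+x^2)^{(\alpha+1)/2}\log^2(e+x^2)}$$

satisfies (4) and all assumptions of Proposition 3.1 of [14]. So the infimum of the exponents that can replace $1/2$ in that proposition is exactly

$$\frac{2\rho}{\alpha(2+\rho)},$$

which is less than $1/5$. The answer is the same for the full empirical process, and the stronger condition in Remark 5.2 of [14] is not needed.

***Remark 5.2.*** We have not determined the factor $n^{o(1)}$ in Theorem 2.1, and so Corollary 2.4 omits the case $\alpha\tau=4$. For $1<\tau<3/2$ and $\alpha>2$, our results only place the optimal exponent over the class (1)–(3) between $\max\{1/(\alpha\tau),(3-2\tau)/(4\tau-2)\}$ and $1/(2\tau)$.

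## Appendix

We prove Lemma 3.6 by splitting $\Theta$ according to the range of dependence. Dyadic memory layers are also used in [16]. Here the layers are placed in separate coordinates with increasing weights, so that the mean covariance is block diagonal.

### A.1. Layers

Let $m_l=2^lm_0$ for $0\le l\le\log_2(n/m_0)$. Let $\Theta^{(l)}$ be the matrix with blocks $\mathrm E_B\Theta_B$, $|B|=m_l$, and put $\Theta^{(-1)}=0$. At the last level, $\Theta^{(l)}=\Theta$. Define

$$P_l=2^{l/2}(\Theta^{(l)}-\Theta^{(l-1)}).$$

Stack the $P_l$ vertically to form $\hat\Theta$, and put $J=(I,2^{-1/2}I,2^{-1}I,\dots)$. Then $J\hat\Theta=\Theta$ and $|J|_{op}^2\le2$.

The sets $B^*$ increase with $B$, so each column of $\Theta^{(l)}$ is a martingale in $l$. Hence $\bar A=\mathrm EA$ is block diagonal, with blocks $\bar A_l=\mathrm EP_lP_l^\top$. By (10), (11) and Jensen's inequality, $\|P_{l,B}\|_p\le3Lm_l^{1/p}$ for $|B|=m_l$. With $\lambda_0=3Ln^{1/p}$, this gives

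$$\sum_{|B|=m_l}\mathrm E|P_{l,B}|_{op}^p\le\lambda_0^p.\tag{22}$$

For $\lambda\ge\lambda_0$, obtain $P_l^\lambda$ from $P_l$ by replacing with zero each block $P_{l,B}$, $|B|=m_l$, whose norm exceeds $\lambda$. Define $A^\lambda$ accordingly. By (22),

$$\sum_{|B|=m_l}\mathrm E|P_{l,B}-P^\lambda_{l,B}|_{op}^h\le\lambda^h,\qquad h=1,2.\tag{23}$$

The squared operator norm is subadditive over groups of columns. Therefore, for any levels $l,l'$ and any dyadic $B$ with $|B|\le m_{l\vee l'}$,

$$2^{-l/2}|P^\lambda_{l',B}|_{op}\le\lambda.\tag{24}$$

### A.2. A resolvent estimate

We show that, for $u\in\mathcal U$, $s\ge\lambda^2$ and $r\ge2$,

$$\big\|(A^\lambda-\bar A)(\bar A+s)^{-1}J^\top u\big\|_r\le Cr(\log n)^2\lambda s^{-1/2}.\tag{25}$$

The $l$th component of $(\bar A+s)^{-1}J^\top u$ is $2^{-l/2}v$, where $v=(\bar A_l+s)^{-1}u$. This vector satisfies

$$|v|\le1/s,\qquad\mathrm E|P_l^\top v|^2\le1/s.\tag{26}$$

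It is enough to bound $2^{-l/2}(P_{l'}^\lambda P_l^{\lambda\top}-\mathrm EP_{l'}P_l^\top)v$ in $L^r$ by $Cr\lambda s^{-1/2}$, for each pair $l,l'$. Write

$$2^{-l/2}P_{l'}^\lambda P_l^{\lambda\top}v=\sum_{|B|=m_{l\vee l'}}Y_B,\qquad Y_B=2^{-l/2}P^\lambda_{l',B}P_{l,B}^{\lambda\top}v.$$

The vector $Y_B$ depends only on the $\eta_j$ with $j\in B^*$. So the summands form three families, each consisting of independent vectors. Symmetrization, the Khintchine–Kahane inequality [15] and (24) give

$$\Big\|\sum_B(Y_B-\mathrm EY_B)\Big\|_r\le Cr^{1/2}\Big\|\Big(\sum_B|Y_B|^2\Big)^{1/2}\Big\|_r\le Cr^{1/2}\lambda\|P_l^{\lambda\top}v\|_r.$$

In turn, $|P_l^{\lambda\top}v|^2=\sum_{|B|=m_l}|P_{l,B}^{\lambda\top}v|^2$ splits into three sums of independent non-negative terms. By (26), each term is at most $\lambda^2/s^2\le1/s$, and the total mean is at most $1/s$. Bernstein's inequality gives $\|P_l^{\lambda\top}v\|_r^2\le Cr/s$. The centered part thus has the required bound.

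The bias caused by truncation is

$$2^{-l/2}\mathrm E(P_{l'}-P_{l'}^\lambda)P_l^\top v+2^{-l/2}\mathrm EP_{l'}^\lambda(P_l-P_l^\lambda)^\top v.$$

By the Cauchy–Schwarz inequality, (23) and (26), the first term has norm at most $\lambda s^{-1/2}$. Split the second term over the blocks of length $m_l$. By (23) and (24), its norm is at most $\lambda^2/s\le\lambda s^{-1/2}$. This proves (25).

### A.3. Conclusion of the proof

For a positive semidefinite matrix $A$,

$$A^{1/2}=\frac1\pi\int_0^\infty A(A+s)^{-1}s^{-1/2}\,\mathrm ds.$$

We combine this with the identity

$$A^\lambda(A^\lambda+s)^{-1}-\bar A(\bar A+s)^{-1}=s(A^\lambda+s)^{-1}(A^\lambda-\bar A)(\bar A+s)^{-1}.$$

Both the left side and $s(A^\lambda+s)^{-1}$ have norm at most $1$. Hence

$$\big|((A^\lambda)^{1/2}-\bar A^{1/2})J^\top u\big|\le C\lambda+\int_{\lambda^2}^\infty\big|(A^\lambda-\bar A)(\bar A+s)^{-1}J^\top u\big|\,s^{-1/2}\,\mathrm ds.$$

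Since $|A^\lambda|_{op}+|\bar A|_{op}\le Cn\lambda^2$, the range $s>n^2\lambda^2$ contributes at most $C\lambda$. By (25) and Minkowski's inequality, the remaining integral has $L^r$ norm at most $Cr\lambda(\log n)^3$.

Choose $r_0$ with $p(1-2/r_0)>2$, and take $r=\max(r_0,\log n)$. Then $|\mathcal U|^{1/r}\le C$, so

$$\Big\|\max_{u\in\mathcal U}\big|((A^\lambda)^{1/2}-\bar A^{1/2})J^\top u\big|\Big\|_r\lesssim\lambda,\qquad\lambda\ge\lambda_0.$$

Let $\Lambda=\max_l\max_{|B|=m_l}|P_{l,B}|_{op}$. Then $A=A^\lambda$ on $\{\Lambda\le\lambda\}$, and $P(\Lambda>\lambda)\lesssim(\lambda_0/\lambda)^p$ by (22). Apply Hölder's inequality on $\{\Lambda\le\lambda_0\}$ and on the events $\{2^{k-1}\lambda_0<\Lambda\le2^k\lambda_0\}$, $k\ge1$. This gives

$$\mathrm E\max_{u\in\mathcal U}\big|(A^{1/2}-\bar A^{1/2})J^\top u\big|^2\lesssim\lambda_0^2\sum_{k\ge0}2^{2k-kp(1-2/r_0)}\lesssim L^2n^{2/p}.\qquad\square$$
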